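# Exact Time Reversal of SDEs with Lévy Processes under a Sharp Pathwise Energy Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models with α-stable noise rest on a time-reversal formula for SDEs with jumps. We prove an exact formula for every weak solution whose drift is almost surely in $L^{\alpha/(\alpha-1)}$ along the path, where $1<\alpha<2$. If a Brownian component is present, the exponent is $2$ and every $\alpha\in(0,2)$ is allowed. The drift is only Borel and the initial law is arbitrary. We assume no moments, no entropy bound, no Markov property and nothing about the marginals. The existence of the fractional score is part of the conclusion. Both exponents are sharp in every dimension: below them, we construct Markov solutions whose reversed jumps have no intensity.

## 1 Introduction

A score-based generative model runs a noising process backward [19]. For Brownian noise this is justified by [2, 12]. For rough drifts it is justified by Föllmer's theorem [10], which requires the expected energy $\mathbb E\int|b|^2dt$ to be finite; see also [5].

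Yoon, Park, Kim and Lim [21, Theorem 2.1] stated a reversal formula for α-stable noise with $1<\alpha<2$ and based the Lévy-Itō Model (LIM) on it. An isotropic version appears in [22]. In their formula the drift is corrected by a fractional score, and the noise is again stable. The proof in [21] starts from a theorem of Conforti and Léonard [7] without checking its hypotheses, and then replaces a ratio of densities by one. The resulting SDE is now understood to be an approximation [16]. Later work studies other SDEs with the correct one-time marginals [16, 11, 8], or designs samplers from the reversed generator [18, 17].

The closest result on the reversed path law is [7], to which the form of the reversed jump kernel and drift is due. It treats Markov processes under regularity hypotheses and extends its range by Föllmer's entropy method. Without a Brownian part, however, an absolutely continuous change of measure that keeps the jump kernel cannot change the drift. The driftless noise is therefore unavailable as a reference law, and we know of no counterpart of Föllmer's theorem for stable noise.

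We prove such a counterpart under a pathwise condition on the drift alone, and show that its exponent is optimal.

## 2 Time Reversal with Lévy Processes

### 2.1 Background

**α-stable Lévy motion.** Let $0<\alpha<2$ and $\mathbb Ee^{i\xi\cdot L_t}=e^{-t\psi(\xi)}$ on $\mathbb R^d$. We allow independent components, $\psi(\xi)=\sum_i|\xi_i|^\alpha$, and isotropic noise, $\psi(\xi)=|\xi|^\alpha$. The Lévy measure is denoted by $\nu$.

**Fractional gradient.** Put $[y]=y$ if $\alpha>1$, and $[y]=y1_{\{|y|\le1\}}$ if $\alpha\le1$. For $f\in L^1$ and $\eta>0$, let
$$\mathcal D_\eta f(x)=\int_{|y|>\eta}[y]\,f(x+y)\,\nu(dy).$$
If $f\in W^{1,1}$, this converges in $L^1$, as $\eta\to0$, to
$$\mathcal Df(x)=\int[y]\,\big(f(x+y)-f(x)\big)\,\nu(dy).$$
For $\alpha>1$ the symbol of $\mathcal D$ is $i\nabla\psi$. With independent components, $\mathcal D$ is thus the operator $\alpha\,\partial_{|x|}^{\alpha-2}\nabla$ of [21].

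### 2.2 Time-Reversal of SDEs with Measurable Drift

Consider
$$dX_t=b(t,X_t)\,dt+\sigma_B(t)\,dB_t+\sigma_L(t)\,dL_t,\qquad t\in[0,1].\tag{1}$$
All coefficients are Borel. The scalar $\sigma_L$ lies between two positive constants. The scalar $\sigma_B$ either does the same or vanishes identically.

A *weak solution* is a càdlàg adapted process satisfying (1) on a filtered space $(\Omega,(\mathcal F_t),\mathbb P)$ with the usual conditions, on which $(B,L)$ is an $(\mathcal F_t)$-Lévy process. Here $B$ is a standard Brownian motion independent of $L$. Set
$$\kappa=2\ \text{ if }\sigma_B\not\equiv0,\qquad \kappa=\alpha\ \text{ if }\sigma_B\equiv0.$$
Let $\overleftarrow X_t=X_{(1-t)-}$, with $X_{0-}=X_0$. Let $(\mathcal G_t)$ be its augmented natural filtration and $\bar\mu$ its jump measure.

**Theorem 2.1 (Time-reversal formula).** Let $\kappa>1$, and let $X$ be any weak solution of (1) such that
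$$\int_0^1|b(t,X_t)|^{\kappa/(\kappa-1)}\,dt<\infty\quad\text{almost surely.}\tag{E}$$

1. For a.e. $t$, $X_t$ has a density $p_t$, and $p_t>0$ a.e.
2. The limit $\mathcal Dp=\lim_{\eta\to0}\mathcal D_\eta p$ exists locally in measure on $[0,1]\times\mathbb R^d$. If $\kappa=2$, the spatial difference quotients of $p$ converge in the same sense to a limit $\nabla p$. The scores $\mathcal Dp/p$ and, if $\kappa=2$, $\nabla p/p$ are almost surely integrable on $[0,1]$ along $(t,X_t)$.
3. The $(\mathcal G_t)$-compensator of $\bar\mu$ is
$$\bar\nu(dt,dy)=\sigma_L^\alpha(1-t)\,\frac{p_{1-t}(\overleftarrow X_{t-}+y)}{p_{1-t}(\overleftarrow X_{t-})}\,\nu(dy)\,dt.\tag{2}$$
On the whole interval $[0,1]$,
$$\begin{aligned}d\overleftarrow X_t={}&\Big(-b+\sigma_B^2\frac{\nabla p}{p}+\sigma_L^\alpha\frac{\mathcal Dp}{p}\Big)(1-t,\overleftarrow X_t)\,dt+\sigma_B(1-t)\,d\bar B_t\\&+\int[y]\,(\bar\mu-\bar\nu)(dt,dy)+\int(y-[y])\,\bar\mu(dt,dy),\end{aligned}\tag{3}$$
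where $\bar B$ is a $(\mathcal G_t)$-Brownian motion. The terms with $\sigma_B$ are omitted if $\sigma_B\equiv0$.
4. If also $\mathbb E\int_0^1|b(t,X_t)|^{q_0}dt<\infty$ for some $q_0>1$, the limits in part 2 hold in $L^1([0,1]\times\mathbb R^d)$.

The proof is in Appendices A–C. Càdlàg paths are bounded, so (E) holds for every locally bounded Borel drift. This includes the linear drift of LIM, with any data law and without early stopping.

For $\alpha>1$ the last term of (3) vanishes, and the drift is that of [21], written in the reversed clock. The jump noise, however, is never an α-stable Lévy motion for the reversed filtration. By (2), that would force $p_t(\cdot+y)=p_t$ for $\nu$-a.e. $y$, which no probability density satisfies.

**The Probability ODE.** Let $\alpha>1$ and assume the hypotheses of part 4. Since $\xi\cdot\nabla\psi=\alpha\psi$, the generator of $L$ is $\alpha^{-1}\operatorname{div}\mathcal D$. The Fokker–Planck equation is therefore the continuity equation with velocity
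$$V=b-\frac{\sigma_B^2}{2}\frac{\nabla p}{p}-\frac{\sigma_L^\alpha}{\alpha}\frac{\mathcal Dp}{p}\in L^1(p\,dx\,dt).$$
A weakly continuous probability solution of a continuity equation with integrable velocity is the marginal flow of a random integral curve [1]. Hence $\dot Y_t=V(t,Y_t)$ has a random solution with the same marginals as $X$.

### 2.3 Sharpness of the Exponent

**Theorem 2.2 (Failure below the critical exponent).** Fix $d\ge1$, $\alpha\in(0,2)$, and constants $\sigma_L>0$ and $\sigma_B\ge0$. Let $1\le q_0<\infty$ satisfy $1/q_0+1/\kappa>1$. Then there are a Borel drift $b$ and a Markov weak solution of (1) with
$$X_0=0,\qquad \mathbb E\int_0^1|b(t,X_t)|^{q_0}dt<\infty,$$
such that the compensator of $\bar\mu$ is not of the form $K_t(dy)\,dt$ for any random kernel $K$.

See Appendix D. The exponent in (E) thus cannot be lowered, even for Markov solutions with finite expected energy. For pure-jump noise with $\alpha\le1$, no finite exponent suffices.

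## 3 Conclusion

For finite $q_0\ge1$, pathwise $L^{q_0}$-integrability of the drift guarantees the reversal formula (2)–(3) if and only if $1/q_0+1/\kappa\le1$. The formula identifies the dynamics of the reversed path. We do not address uniqueness for (3) as an equation in its own right, or state-dependent noise coefficients.

# Appendix

We begin with the idea of the proof. As in [12], we test against a functional of the future and write its conditional expectation as $u(t,X_t)$. Here $u$ is only measurable, yet we must evaluate it at the landing point of a jump. Under (E), the drift moves the process by $o(h^{1/\kappa})$ in time $h$, while the noise spreads it over distance $h^{1/\kappa}$. Lebesgue's differentiation theorem then justifies the evaluation.

The highest-order score has order $\kappa-1$. This is exactly the number of derivatives gained in Duhamel's formula, so we need a singular integral estimate. We obtain the moments for that estimate by discounting paths of large energy, and remove the discount at the end.

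Write $b_t=b(t,X_t)$, $W=\int\sigma_B\,dB$, $J=\int\sigma_L\,dL$ and $Z=W+J$. The jump measure of $X$ has compensator $\sigma_L^\alpha(t)\nu(dy)dt$. In Appendices A–C, $\kappa>1$ and $q=\kappa/(\kappa-1)$. A prime on an exponent denotes its conjugate.

## A Fractional Fokker–Planck Estimates

This appendix gives a Duhamel formula, a differentiation lemma at stopping times, and the Markov property.

### A.1 Duhamel's Formula

Let $\Psi=\psi$ if $\kappa=\alpha$, and $\Psi(\xi)=|\xi|^2$ if $\kappa=2$. Let $g_t$ be the density with Fourier transform $e^{-t\Psi}$.

The isotropic stable density on $\mathbb R^n$ is comparable to $(1+|x|)^{-n-\alpha}$, and its derivatives of order $k$ are $O((1+|x|)^{-n-\alpha-k})$; see [6, Section 2]. Using this with $n=1$ or $n=d$, or the explicit Gaussian density, we find $a_0>0$ such that
$$|\nabla^kg_1(x)|\le C\prod_i(1+|x_i|)^{-1-a_0}\quad(k\le2),\qquad |\nabla g_1|\le C_0\,g_1\ \text{ if }\kappa=\alpha.\tag{4}$$
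Fix $1<m<(d+\kappa)/(d+1)$, and put $I_n=n+[0,1)^d$ for $n\in\mathbb Z^d$. For $k\le1$ and bounded $t$, scaling gives
$$\|\nabla^kg_t\|_{L^m(I_n)}\le C\,t^{-k/\kappa-d/(\kappa m')}\prod_i(1+|n_i|)^{-1-a_0}.\tag{5}$$
By the choice of $m$, this power of $t$ belongs to $L^m(0,1)$.

**Definition A.1.** A *weight* is a càdlàg adapted process $\Theta$ with $|\Theta|\le1$, with $\mathbb E\int_0^1|\Theta_tb_t|dt<\infty$, and with total variation at most $2$, counting the initial jump from $\Theta_{0-}=0$.

**Lemma A.1.** Let $X$ be a weak solution and $\Theta$ a weight. For a.e. $t$, the measure $\mathbb E[\Theta_t;X_t\in\cdot]$ has density
$$\pi_t(x)=\mathbb E\int_{[0,t)}g_{r,t}(x-X_r)\,d\Theta_r-\mathbb E\int_0^t\Theta_rb_r\cdot\nabla g_{r,t}(x-X_r)\,dr,\tag{6}$$
where $g_{r,t}$ is the density of $Z_t-Z_r$. Moreover, for $h\le1$,
$$\|\pi\|_{L^m([0,h]\times\mathbb R^d)}\le Ch^{1-(1+d/\kappa)/m'}\Big(1+h^{-1/\kappa}\,\mathbb E\int_0^h|\Theta_rb_r|\,dr\Big).\tag{7}$$
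The constant depends only on $d,\alpha,m$ and the bounds on $\sigma_B,\sigma_L$. If $\kappa=2$, the lemma also holds with $\sigma_L\equiv0$.

*Proof.* For $f\in C_c^\infty$ let $v(r,\cdot)=g_{r,t}*f$. By Itô's formula, $v(r,X_r)-\int_0^rb_s\cdot\nabla v(s,X_s)ds$ is a square-integrable martingale. The product rule gives
$$\mathbb E[\Theta_tf(X_t)]=\mathbb E\int_{[0,t]}v(r,X_r)\,d\Theta_r+\mathbb E\int_0^t\Theta_rb_r\cdot\nabla v(r,X_r)\,dr.$$
For all but countably many $t$, $d\Theta$ almost surely has no atom at $t$.

The density $g_{r,t}$ is the convolution of a probability measure with some $g_\lambda$, where $\lambda\asymp t-r$. Hence $\|\nabla g_{r,t}\|_1\le C(t-r)^{-1/\kappa}$, and Fubini's theorem gives (6) for a.e. $t$. Minkowski's inequality and (5) give (7). □

From now on, through Appendix C, assume (E). Apply Lemma A.1 to $1_{[0,\rho_n)}$, where $\rho_n$ is the time at which $\int_0^t|b_r|dr$ reaches $n$, and let $n\to\infty$. This shows that $dt\,\mathbb P(X_t\in dx)$ has a density $p$.

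For $\varepsilon\in[0,1]$ define
$$\Theta_t^\varepsilon=\exp\Big(-\varepsilon\int_0^t|b_r|^qdr\Big),\qquad \pi_t^\varepsilon(x)\,dx=\mathbb E[\Theta^\varepsilon_t;X_t\in dx],\qquad d\mathbb P^\varepsilon=\frac{\Theta_1^\varepsilon}{\mathbb E\Theta_1^\varepsilon}\,d\mathbb P.$$
By (E), $\mathbb P^\varepsilon$ is equivalent to $\mathbb P$, and $\pi^\varepsilon\uparrow\pi^0=p$ as $\varepsilon\downarrow0$. For $\varepsilon>0$ we have $\int_0^1\Theta_t^\varepsilon|b_t|^qdt\le1/\varepsilon$, so $\Theta^\varepsilon$ is a weight.

**Lemma A.2.** Let $\tau$ be a stopping time such that the law of $(\tau,X_\tau)$ on $\{\tau<1\}$ is absolutely continuous. For every bounded Borel $u$,
$$1_{\{\tau+h\le1\}}\,\frac1h\int_0^h|u(\tau+s,X_{\tau+s})-u(\tau,X_\tau)|\,ds\to0\quad\text{in }L^1(\mathbb P)\text{ as }h\to0.$$

*Proof.* We work on $\{\tau+h\le1\}$. Let $\rho$ be the time at which $\int_\tau^t|b_r|dr$ reaches $h^{1/\kappa}$. By Hölder's inequality,
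$$\int_\tau^{\tau+h}|b_r|\,dr\le h^{1/\kappa}\Big(\int_\tau^{\tau+h}|b_r|^qdr\Big)^{1/q}.$$
Thus (E) gives $\mathbb P(\rho\le\tau+h\le1)\to0$.

Condition on $\mathcal F_\tau$ and apply (7) to the shifted solution with weight $1_{[\tau,\rho)}$. Consider the part of the average where $\tau+s<\rho$ and $|X_{\tau+s}-X_\tau|\le Rh^{1/\kappa}$. Its conditional expectation is at most
$$C\Big(h^{-1-d/\kappa}\int_0^h\!\!\int_{|y|\le Rh^{1/\kappa}}|u(\tau+s,X_\tau+y)-u(\tau,X_\tau)|^{m'}dy\,ds\Big)^{1/m'}.$$
For fixed $R$ this is bounded. It tends to zero almost surely, by the hypothesis on $(\tau,X_\tau)$ and Lebesgue's differentiation theorem for the metric $|t-t'|^{1/\kappa}+|x-x'|$.

On the remaining part with $\tau+s<\rho$, we have $|Z_{\tau+s}-Z_\tau|>(R-1)h^{1/\kappa}$. By scaling, the probability of this event tends to zero as $R\to\infty$, uniformly in $s\le h\le1$. □

### A.2 The Markov Property

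The next lemma lets us dispense with a Markov hypothesis. Its pure-jump case uses a commutator estimate in the spirit of [9], applied to the ratio of two solutions as in [3].

**Lemma A.3.** $X$ is Markov with respect to $(\mathcal F_t)$.

*Proof for $\kappa=2$.* This is the usual Girsanov argument. Fix $s$, and let $\rho_n$ be the time at which $\int_s^t|b_r|^2dr$ reaches $n$. Remove the drift on $[s,\rho_n\wedge1]$ by a change of measure. Under the new measure, the new noise $(\tilde B,L)$ is an $(\mathcal F_t)$-Lévy process with the original law. Up to $\rho_n$, $X$ equals $Y=X_s+\tilde Z-\tilde Z_s$. Therefore
$$\mathbb E[f(X_t)1_{\{\rho_n>1\}}\mid\mathcal F_s]=\tilde{\mathbb E}\Big[f(Y_t)1_{\{\int_s^1|b(r,Y_r)|^2dr<n\}}\,e^{\int_s^1a\cdot d\tilde B-\frac12\int_s^1|a|^2dr}\Bigm|\mathcal F_s\Big],$$
where $a_r=b(r,Y_r)/\sigma_B(r)$ and $f$ is bounded. The right side depends only on $X_s$. Let $n\to\infty$.

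*Proof for $\kappa=\alpha$.* For $\Gamma\in\mathcal F_s$ put $\theta=1_\Gamma-\mathbb P(\Gamma\mid X_s)$. It suffices to show that $\mathbb E[\theta f(X_T)]=0$ for $T>s$ and bounded $f$. After a shift and a deterministic time change, we may assume $s=0$ and $\sigma_L=1$.

Fix $\varepsilon>0$, write $\Theta=\Theta^\varepsilon$, and set
$$\mu_t=\mathbb E[\Theta_t;X_t\in\cdot],\qquad \omega_t=\mathbb E[\theta\Theta_t;X_t\in\cdot]=v_t\mu_t.$$
Then $|v_t|\le1$ and $\omega_0=0$. For $\lambda>0$ let $\mu_t^\lambda=g_\lambda*\mu_t>0$, $\omega_t^\lambda=g_\lambda*\omega_t$ and $v_t^\lambda=\omega_t^\lambda/\mu_t^\lambda$. Define
$$H(t,\lambda)=\int\frac{(\omega_t^\lambda)^2}{\mu_t^\lambda}dx,\qquad H(t,0)=\int v_t^2\,d\mu_t,\qquad G(\lambda)=\int_0^T\big(H(t,0)-H(t,\lambda)\big)dt.$$
By Jensen's inequality, $G\ge0$. Fix $0<\gamma<c<1/q$.

*Step 1: $G(\lambda)\le C\lambda^c$.* For $k\le1$, (4) and scaling give $\|\partial_t\nabla^kg_t\|_1\le Ct^{-1-k/\alpha}$. Hence
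$$\|\nabla^kg_{t+\lambda}-\nabla^kg_t\|_1\le Ct^{-k/\alpha}\min(1,\lambda/t)\le C\lambda^ct^{-c-k/\alpha},$$
which is integrable in $t$. Applying (6) to the weights $\Theta$ and $\theta\Theta$ yields
$$\int_0^T\big(\|\mu^\lambda_t-\mu_t\|_1+\|\omega_t^\lambda-\omega_t\|_1\big)dt\le C\lambda^c.$$
The claim follows because $(\omega,\mu)\mapsto\omega^2/\mu$ is Lipschitz on the cone $|\omega|\le\mu$.

*Step 2: a differential inequality.* Itô's formula gives
$$(\partial_t-\partial_\lambda)\mu^\lambda_t=-\operatorname{div}\big(g_\lambda*(b\mu_t)\big)-\varepsilon\, g_\lambda*(|b|^q\mu_t),$$
and the same equation holds for $\omega$. All terms are integrable in $(t,x)$, locally uniformly in $\lambda>0$. The chain rule and an integration by parts give
$$(\partial_t-\partial_\lambda)H\le2\iint\nabla v_t^\lambda(x)\cdot b(t,y)\big(v_t(y)-v_t^\lambda(x)\big)g_\lambda(x-y)\,\mu_t(dy)\,dx+3\varepsilon\int|b|^qd\mu_t.\tag{8}$$
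Put
$$\varsigma(x)=\frac1{\mu_t^\lambda(x)}\int|v_t(y)-v_t^\lambda(x)|\,g_\lambda(x-y)\,\mu_t(dy)\le2.$$
By Cauchy–Schwarz, $\int\varsigma^2\mu_t^\lambda\,dx\le H(t,0)-H(t,\lambda)$. Also
$$\nabla v_t^\lambda(x)=\frac1{\mu_t^\lambda(x)}\int\big(v_t(y)-v_t^\lambda(x)\big)\nabla g_\lambda(x-y)\,\mu_t(dy),$$
so (4) gives $|\nabla v_t^\lambda|\le C_0\lambda^{-1/\alpha}\varsigma$.

Split the first term on the right of (8) at $|b|=K$, where $K=\gamma\lambda^{-1/q}/(2C_0)$. That term is at most
$$\frac\gamma\lambda\big(H(t,0)-H(t,\lambda)\big)+8C_0\lambda^{-1/\alpha}K^{1-q}\int_{|b|>K}|b|^qd\mu_t.$$
The factor $\lambda^{-1/\alpha}K^{1-q}$ does not depend on $\lambda$, and $K\to\infty$ as $\lambda\to0$. Integrate (8) in $t$, using $H(0,\lambda)=0$ and $H(T,\lambda)\ge\|\omega_T^\lambda\|_1^2$. As $\lambda\to0$, we obtain
$$\lambda^\gamma\frac{d}{d\lambda}\big(\lambda^{-\gamma}G(\lambda)\big)\le o(1)+3\,\mathbb E(1-\Theta_T)-\|\omega_T^\lambda\|_1^2.$$

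*Step 3.* The function $\lambda^{-\gamma}G(\lambda)$ is nonnegative and, by Step 1, tends to zero at $0$. Its derivative therefore cannot be negative a.e. near $0$. Since $\liminf_{\lambda\to0}\|\omega_T^\lambda\|_1\ge|\omega_T|(\mathbb R^d)$, we conclude that
$$|\omega_T|(\mathbb R^d)^2\le3\,\mathbb E(1-\Theta_T^\varepsilon).$$
Letting $\varepsilon\to0$ gives $\mathbb E[\theta f(X_T)]=0$. □

## B Score Function

We now show that the weighted densities have integrable scores. For diffusions, the use of $L^p$ theory to bound derivatives of densities is classical [3].

**Lemma B.1.** Let $\Theta\ge0$ be a weight with $\mathcal E=\mathbb E\int_0^1\Theta_t|b_t|^{q_0}dt<\infty$ for some $q_0>1$, and let $\pi$ be given by (6). Then $\mathcal D_\eta\pi$ converges in $L^1([0,1]\times\mathbb R^d)$. If $\kappa=2$, then also $\nabla\pi\in L^1([0,1]\times\mathbb R^d)$.

*Proof. Step 1: a single noise.* Suppose that the noise is purely stable and put $D=\mathcal D$, or that it is purely Brownian and put $D=\nabla$. Defined by duality, $D$ is a closed operator on $L^1$. We claim that
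$$\|D\pi\|_{L^1}\le C(1+\mathcal E).\tag{9}$$

After a deterministic bi-Lipschitz time change, (6) reads
$$\pi=g\star\mathfrak m-\sum_j\partial_jg\star(b^j\pi)\quad\text{on }[0,T]\times\mathbb R^d.\tag{10}$$
Here $\star$ is space-time convolution, and $\mathfrak m$ is a signed measure of total variation at most $2$. Since $\|Dg_t\|_1=Ct^{-(\kappa-1)/\kappa}$ is integrable on $[0,T]$, the first term satisfies (9).

Write $\|f\|_{(m)}=\sum_n\|f\|_{L^m([0,T]\times I_n)}$. A translation in space and forward in time increases this norm by at most a factor $2^d$. So (5), (10) and Minkowski's inequality give $\|\pi\|_{(m)}\le C(1+\mathcal E)$.

Define $m_0>1$ by $1/m_0=1/q_0+1/(q_0'm)$. On each cube, apply the inequalities of Hölder and Young to $|b|\pi=(|b|^{q_0}\pi)^{1/q_0}\pi^{1/q_0'}$. Summing over cubes gives
$$\|b\pi\|_{(m_0)}\le\big\||b|^{q_0}\pi\big\|_1+\|\pi\|_{(m)}\le C(1+\mathcal E).$$
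By density and closedness, it remains to prove
$$\|D(\partial_jg\star f)\|_{L^1([0,T]\times\mathbb R^d)}\le C\|f\|_{m_0}\tag{11}$$
for smooth $f$ supported in the interior of one set $[0,T]\times I_n$.

Up to a constant, the $k$th component of this operator has the space-time multiplier
$$M(\tau,\xi)=\frac{\xi_j\,\partial_k\Psi(\xi)}{i\tau+\Psi(\xi)}.$$
We use the Marcinkiewicz theorem [20, Chapter IV]: if $M(\zeta)$ is smooth off the coordinate hyperplanes and $\zeta^a\partial^aM$ is bounded for all $a\in\{0,1\}^{d+1}$, then $M$ is an $L^{m_0}$ multiplier. The hypothesis holds because, for each of our symbols,
$$|\xi^a\partial^a\Psi|+|\xi^a\partial^a(\xi_j\partial_k\Psi)|\le C\Psi,\qquad a\in\{0,1\}^d.$$
With Hölder's inequality, this bounds the part of (11) within distance $1$ of $I_n$.

For the rest, consider the kernel $K_t=D\partial_jg_t=t^{-1-d/\kappa}K_1(t^{-1/\kappa}\,\cdot)$. By (4) and the integral formula for $\mathcal D$, we have $\int|x|^\gamma|K_1|dx<\infty$ for $0<\gamma<\min(a_0,\kappa-1)$. The remaining part of (11) is thus at most
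$$\|f\|_1\int_0^T\!\!\int_{|x|>1}|K_t|\,dx\,dt\le C\|f\|_{m_0}\int_0^Tt^{-1+\gamma/\kappa}dt.$$
This proves (9).

*Step 2: $\kappa=2$.* The process $B$ is a Brownian motion for $\mathcal F_t\vee\sigma(L)$. Given $L$, the process $X-J$ therefore solves a Brownian equation with drift $b(t,\cdot+J_t)$, and (9) applies to it.

Translating by $J_t$ preserves the $L^1$ norm of the gradient. Averaging over $L$ gives $\nabla\pi\in L^1$, because (9) is affine in $\mathcal E$. The convergence of $\mathcal D_\eta\pi$ follows from $\int_{|y|\le1}|y|^2\nu(dy)<\infty$.

*Step 3: $\kappa=\alpha$.* By Step 1, $\mathcal D\pi\in L^1$. Write $\delta_yf=f(\cdot+y)-f$. Since $1<\alpha<2$,
$$\int_0^T\|\delta_y\nabla g_t\|_1dt\le C\int_0^\infty t^{-1/\alpha}\min(1,|y|t^{-1/\alpha})\,dt=C'|y|^{\alpha-1}.$$
Thus $\|\delta_y(\partial_jg\star f)\|_1\le C|y|^{\alpha-1}\|f\|_1$. The left side is $O(|y|)$ when $f\in C_c^\infty$, and so is $\|\delta_y(g\star\mathfrak m)\|_1$. By (10) and density,
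$$|y|^{1-\alpha}\|\delta_y\pi\|_1\ \text{ is bounded and tends to }0\text{ as }y\to0.\tag{12}$$

Take $n=d$ in the isotropic case. For independent components, take $n=1$ and work along each axis separately. On $\mathbb R^n$, the kernel of $\mathcal D$ is $k(y)=c\,y|y|^{-n-\alpha}$. Let $\varphi$ be a smooth, even, compactly supported probability density, let $\varphi_\eta=\eta^{-n}\varphi(\cdot/\eta)$, and put
$$\chi=k1_{\{|y|>1\}}-(\mathrm{p.v.}\,k)*\varphi.$$
This function is odd, bounded, and $O(|y|^{-n-\alpha})$ at infinity. By scaling,
$$\mathcal D_\eta\pi-\varphi_\eta*\mathcal D\pi=\eta^{1-\alpha}\int\chi(y)\,\delta_{\eta y}\pi\,dy.$$
The right side tends to zero in $L^1$ by (12) and dominated convergence. Also $\varphi_\eta*\mathcal D\pi\to\mathcal D\pi$ in $L^1$. □

## C Time-Reversal of SDE

We reverse the jumps and then the Brownian part. Both steps use the following notation.

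Fix $\varepsilon\in[0,1]$, and write $\Theta=\Theta^\varepsilon$ and $\pi=\pi^\varepsilon$. Fix $0\le S<T\le1$ and a bounded $\sigma(X_r:r\ge T)$-measurable variable $\Phi$. Let $u$ be a bounded Borel version of the conditional expectation of $\Phi\Theta_T/\Theta_t$ given $(t,X_t)$, under $dt\otimes\mathbb P$ on $[0,T]\times\Omega$. Extend $u$ by zero to other times. By Lemma A.3, the càdlàg martingale $M_t=\mathbb E[\Phi\Theta_T\mid\mathcal F_t]$ satisfies
$$M_t=\Theta_t\,u(t,X_t)\quad\text{for a.e. }t<T,\text{ almost surely.}\tag{13}$$

Let $Y$ be right-continuous, $\mathbb P^\varepsilon$-integrable, and adapted to the completed natural filtration of $\overleftarrow X$. Then $Y$ is a $(\mathbb P^\varepsilon,\mathcal G_t)$-martingale provided that
$$\mathbb E\big[\Phi\,\Theta_T\,(Y_{1-S}-Y_{1-T})\big]=0\quad\text{for all such }S,T,\Phi,\tag{14}$$
because the factor $\Theta_1/\Theta_T$ can be absorbed into $\Phi$.

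### C.1 The Jump Kernel

**Lemma C.1.** We have $\pi^\varepsilon>0$ a.e. Under $\mathbb P^\varepsilon$, the compensator of $\bar\mu$ is given by (2) with $\pi^\varepsilon$ in place of $p$.

*Proof.* Let $\tau$ be the time of the $k$th jump of size greater than $\eta$. If $N\subset[0,1]\times\mathbb R^d$ is Lebesgue null, the compensation formula gives
$$\mathbb P\big((\tau,X_\tau)\in N\big)\le\int_0^1\sigma_L^\alpha(t)\int_{|y|>\eta}\int1_N(t,x+y)\,p_t(x)\,dx\,\nu(dy)\,dt=0.$$
So Lemma A.2 applies to $\tau$.

Apply it first to $1_{\{p>0\}}$, which equals $1$ at $(t,X_t)$ for a.e. $t$. We find that every jump lands in $\{p>0\}$. By compensation again, for a.e. $t$ the set $O=\{p_t>0\}$ satisfies $O+y\subset O$ up to a null set, for $\nu$-a.e. $y$. Translations are continuous in $L^1_{\rm loc}$, so this holds for all $y\in\operatorname{supp}\nu$. That support contains the coordinate axes, so $O$ has full measure. Since $\Theta>0$, we also have $\pi>0$ a.e.

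Next, Lemma A.2, (13) and right-continuity give $M_\tau=\Theta_\tau u(\tau,X_\tau)$ on $\{\tau<T\}$. Let $f$ be bounded, Borel, and zero near the origin. Optional stopping, compensation and the symmetry of $\nu$ yield
$$\begin{aligned}\mathbb E\Big[\Phi\Theta_T\sum_{S<t<T}f(-\Delta X_t)\Big]&=\mathbb E\sum_{S<t<T}\Theta_t\,u(t,X_t)f(-\Delta X_t)\\&=\int_S^T\sigma_L^\alpha(t)\iint u(t,x+y)f(-y)\,\pi_t(x)\,dx\,\nu(dy)\,dt\\&=\int_S^T\sigma_L^\alpha(t)\iint u(t,x)f(y)\,\pi_t(x+y)\,dx\,\nu(dy)\,dt\\&=\mathbb E\Big[\Phi\Theta_T\int_S^T\sigma_L^\alpha(t)\int f(y)\frac{\pi_t(X_t+y)}{\pi_t(X_t)}\,\nu(dy)\,dt\Big].\end{aligned}$$
We have $\Delta\overleftarrow X_{1-t}=-\Delta X_t$, and there are no jumps at fixed times. So this is (14) for the compensated sum of $f(\Delta\overleftarrow X)$. □

**Lemma C.2.** The assertions about $\mathcal Dp$ in part 2 of Theorem 2.1 hold. Moreover, $\bar J_t=J_{(1-t)-}-J_1$ is adapted to $\overleftarrow X$ and satisfies
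$$d\bar J_t=\Big(\sigma_L^\alpha\frac{\mathcal Dp}p\Big)(1-t,\overleftarrow X_t)\,dt+\int[y]\,(\bar\mu-\bar\nu)(dt,dy)+\int(y-[y])\,\bar\mu(dt,dy).\tag{15}$$

*Proof.* By Lemma C.1 with $\varepsilon=0$, $\bar\nu$ is the $\mathbb P$-compensator of $\bar\mu$. Its mean is $\sigma_L^\alpha(1-t)\nu(dy)dt$, so the compensated integral in (15) is a well-defined martingale.

Take $\pi=\pi^1$. By Lemma B.1 and the bound $\Theta^1_t\ge\Theta^1_1>0$, the functions $t\mapsto(\mathcal D_\eta\pi/\pi)(t,X_t)$ converge in $L^1(0,1)$, in probability.

We use the following part of Girsanov's theorem [13, Theorem III.3.24]. If a semimartingale has jump compensators $\nu_1,\nu_2$ under two equivalent measures, then $\int_0^1\int_{|y|\le1}|y|\,d|\nu_1-\nu_2|<\infty$ almost surely. Apply this to $\int\!\int_{|y|\le1}y\,d(\bar\mu-\bar\nu)$ under $\mathbb P$ and $\mathbb P^1$. By Lemma C.1,
$$\int_0^1\!\!\int_{|y|\le1}|y|\,\Big|\frac{p_t(X_t+y)}{p_t(X_t)}-\frac{\pi_t(X_t+y)}{\pi_t(X_t)}\Big|\,\nu(dy)\,dt<\infty\quad\text{a.s.}$$
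Since $\mathcal D_1p\in L^1$, it follows that $(\mathcal D_\eta p/p)(t,X_t)$ also converges in $L^1(0,1)$, in probability. In particular, $\mathcal D_\eta p/p$ is Cauchy in the measure $p\,dx\,dt$. As $p>0$ a.e., $\mathcal D_\eta p$ converges locally in Lebesgue measure.

By the symmetry of $\nu$, $\bar J_t$ is the limit in probability of $\int_0^t\int_{|y|>\eta}y\,d\bar\mu$. For $\eta<1$ this integral equals
$$\int_0^t\Big(\sigma_L^\alpha\frac{\mathcal D_\eta p}p\Big)(1-s,\overleftarrow X_s)\,ds+\int_0^t\!\!\int_{|y|>\eta}[y]\,d(\bar\mu-\bar\nu)+\int_0^t\!\!\int(y-[y])\,d\bar\mu.$$
Let $\eta\to0$. □

### C.2 The Brownian Part

In this subsection $\kappa=q=2$. Put $\bar\sigma_t=\sigma_B(1-t)$ and
$$\bar W_t=W_{1-t}-W_1=\overleftarrow X_t-\overleftarrow X_0+\int_{1-t}^1b_r\,dr-\bar J_t.$$
This process is adapted to $\overleftarrow X$. For $\varepsilon>0$, Lemma B.1 allows us to define $\Sigma_t^\varepsilon=(\nabla\pi^\varepsilon/\pi^\varepsilon)(1-t,\overleftarrow X_t)$.

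**Lemma C.3.** For $\varepsilon>0$, the process $\bar W_t-\int_0^t\bar\sigma_s^2\Sigma_s^\varepsilon\,ds$ is a $(\mathbb P^\varepsilon,\mathcal G_t)$-martingale.

*Proof.* Let $s<t$, $f\in C_c^\infty$ and $v(r,\cdot)=g_{r,t}*f$. Itô's formula gives
$$\begin{aligned}\mathbb E[\Theta_t(W_t-W_s)f(X_t)]={}&\int_s^t\sigma_B^2(r)\,\mathbb E[\Theta_r\nabla v(r,X_r)]\,dr\\&+\mathbb E\int_s^t(W_r-W_s)\,\Theta_r\,b_r\cdot\nabla v(r,X_r)\,dr\\&+\mathbb E\int_s^t(W_r-W_s)\,v(r,X_r)\,d\Theta_r.\end{aligned}\tag{16}$$
For a.e. $t$, the integral $\int_0^t(t-r)^{-1/2}(\mathbb E[\Theta_r|b_r|^2])^{1/2}dr$ is finite. For such $t$, both sides of (16) integrate $f$ against finite measures, so (16) extends to bounded Borel $f$.

For $r+a\le T$ put $v^a(r,\cdot)=g_{r,r+a}*u(r+a,\cdot)$, and put $v^a=0$ otherwise. For $r+a\le T$, Gaussian integration by parts gives
$$\big(|v^a-u|+\sqrt a\,|\nabla v^a|\big)(r,x)\le C\,\mathbb E\Big[\Big(1+\frac{|W_{r+a}-W_r|}{\sqrt a}\Big)\big|u(r+a,x+Z_{r+a}-Z_r)-u(r,x)\big|\Big].$$
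Translations in time and in space are continuous in $L^1_{\rm loc}$. Hence, as $a\to0$,
$$v^a\to u\quad\text{and}\quad\sqrt a\,\nabla v^a\to0,\qquad\text{boundedly and in }L^1_{\rm loc}([0,T]\times\mathbb R^d).\tag{17}$$

Take $s=t-h$ and $f=u(t,\cdot)$ in (16), and apply $h^{-1}\int_{S+h}^T dt$. By (13), the left side tends to $\mathbb E[\Phi\Theta_T(W_T-W_S)]$ as $h\to0$.

On the right, substitute $t=r+\theta h$ with $0<\theta<1$. In the first term, integrate by parts in $x$. By (17) and $\nabla\pi\in L^1$, this term tends to
$$-\int_S^T\sigma_B^2(r)\int u\,\nabla\pi\,dx\,dr=-\mathbb E\Big[\Phi\Theta_T\int_S^T\sigma_B^2(r)\frac{\nabla\pi}\pi(r,X_r)\,dr\Big].$$
By Cauchy–Schwarz, the second term is at most
$$C\int_0^1\theta^{-1/2}\Big(\iint\theta h\,|\nabla v^{\theta h}|^2\,|b|^2\pi\,dx\,dr\Big)^{1/2}d\theta.$$
This tends to zero by (17), since $|b|^2\pi\in L^1$. The third term is at most $C\,\mathbb E\sup_{|r-s|\le h}|W_r-W_s|$, which also tends to zero. This proves (14). □

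**Lemma C.4.** The assertions about $\nabla p$ in part 2 of Theorem 2.1 hold, and
$$d\bar W_t=\bar\sigma_t^2\,\frac{\nabla p}p(1-t,\overleftarrow X_t)\,dt+\bar\sigma_t\,d\bar B_t\tag{18}$$
for a $(\mathbb P,\mathcal G_t)$-Brownian motion $\bar B$.

*Proof.* The quadratic covariation of $\bar W$ is $\int\bar\sigma^2dt$ times the identity. By Lemma C.3, Girsanov's theorem and Lévy's characterization,
$$d\bar W=\bar\sigma^2\Sigma^0dt+\bar\sigma\,d\bar B,$$
where $\bar B$ is a $(\mathbb P,\mathcal G_t)$-Brownian motion and $\Sigma^0$ is predictable with almost surely integrable paths. It remains to identify $\Sigma^0$.

Define the positive càdlàg processes
$$N_t^\varepsilon=\mathbb E[\Theta_1^\varepsilon\mid\mathcal G_t],\qquad U_t^\varepsilon=N_t^\varepsilon\exp\Big(\varepsilon\int_{1-t}^1|b_r|^2dr\Big)=\mathbb E[\Theta_{1-t}^\varepsilon\mid\mathcal G_t].$$
By the Markov property, $U_t^\varepsilon=(\pi^\varepsilon/p)(1-t,\overleftarrow X_t)$ for a.e. $t$. Up to a constant, $N^\varepsilon$ is the density process of $\mathbb P^\varepsilon$. Girsanov's theorem and Lemma C.3 therefore give
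$$d\langle U^\varepsilon,\bar B\rangle=U^\varepsilon\bar\sigma\,(\Sigma^\varepsilon-\Sigma^0)\,dt.$$

For $0\le\varepsilon\le\delta\le1$, apply Itô's formula to $F=(U^\delta)^2/U^\varepsilon\in[0,1]$. Apart from a local martingale, there are three terms.

- The first-order term is $(2\delta-\varepsilon)|b_{1-t}|^2F\,dt\ge0$.
- The jump correction is nonnegative, because $(x,y)\mapsto x^2/y$ is convex.
- The second-order term is $d\langle R\rangle/U^\varepsilon$, where $R$ is the continuous martingale part of $U^\delta-\int(U_-^\delta/U_-^\varepsilon)\,dU^\varepsilon$.

Since $d\langle R,\bar B\rangle=U^\delta\bar\sigma(\Sigma^\delta-\Sigma^\varepsilon)dt$, the last term is at least $F\bar\sigma^2|\Sigma^\delta-\Sigma^\varepsilon|^2dt$. Localizing and taking expectations gives
$$\mathbb E\int_0^1\frac{(U^\delta)^2}{U^\varepsilon}\,\bar\sigma^2\,|\Sigma^\delta-\Sigma^\varepsilon|^2dt\le1-\mathbb EF_0\le1-(\mathbb E\Theta_1^\delta)^2.\tag{19}$$

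First take $\varepsilon=0$ and let $\delta\to0$. Then $\Sigma^\delta\to\Sigma^0$ in $dt\otimes\mathbb P$-measure. Hence $\Sigma_t^0=\Sigma(1-t,\overleftarrow X_t)$ for a Borel function $\Sigma$, and $\nabla\pi^{\varepsilon_n}/\pi^{\varepsilon_n}\to\Sigma$ a.e. along some sequence $\varepsilon_n\downarrow0$.

Next take $\delta=1$ and $\varepsilon=\varepsilon_n$. Put $w_n=\pi^1/\pi^{\varepsilon_n}$, which converges a.e. to $w=\pi^1/p>0$. Since $\pi^{\varepsilon_n}\ge\pi^1$, (19) gives
$$\sup_n\iint|\nabla w_n|^2\,\pi^1\,dx\,dt<\infty.$$

For a.e. time and a.e. line parallel to the $i$th axis, $\pi^1$ and all $\pi^{\varepsilon_n}$ have absolutely continuous versions. On such a line, $O=\{\pi^1>0\}$ is open and has full measure. By Fatou's lemma, we may also assume that a subsequence of $(w_n)$ is bounded in $H^1_{\rm loc}(O)$. Thus $w$ has a locally absolutely continuous version on $O$, with
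$$\partial_iw=\lim_n\partial_iw_n=w\,\Big(\frac{\partial_i\pi^1}{\pi^1}-\Sigma_i\Big).$$
So on this line, $p=\pi^1/w$ agrees a.e. with a function that is differentiable a.e., with derivative $p\Sigma_i$. By Fubini's theorem, the difference quotients of $p$ converge locally in measure to $p\Sigma$. □

**Proof of Theorem 2.1.** Part 1 and formula (2) are Lemma C.1 with $\varepsilon=0$. Part 2 follows from Lemmas C.2 and C.4. To obtain (3), insert (15) and (18) into
$$\overleftarrow X_t=\overleftarrow X_0-\int_{1-t}^1b_r\,dr+\bar W_t+\bar J_t,$$
with $\bar W=0$ if $\sigma_B\equiv0$. Part 4 is Lemma B.1 with $\Theta\equiv1$. □

## D Failure Below the Critical Exponent

We construct a solution that jumps into a set of positive measure but spends no time there. The multiscale steering resembles Kumar's construction for ODEs [15]. We then make the process Markov by successive minimization, following the ideas of Krylov [14] and Borkar [4].

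Increasing $q_0$ slightly, we may assume $q_0>1$. Choose
$$1-1/q_0<\delta<\theta<\min(1,1/\kappa),\qquad\text{and put}\qquad \ell_n=2^{-\delta n},\quad w_n=2^{(1-n)\theta}.$$
A *segment of level $n$* joins a point $(a,y)\in2^{-n-1}\mathbb Z\times\ell_{n+1}\mathbb Z$ to a point $(a',y')\in2^{-n}\mathbb Z\times\ell_n\mathbb Z$, where $0<a'-a\le2^{-n}$ and $|y-y'|\le\ell_n$. Let $\mathcal U_n$ be the set of $(t,x)\in[0,1]\times\mathbb R^d$ such that $|x_1-z|\le w_n$ for some point $(t,z)$ on a segment of level $n$.

These segments form a locally finite family, so $\mathcal U_n$ is closed. At any fixed time, at most $C/\ell_n$ of them meet $[-1,2]$. The values $x_1\in[0,1]$ allowed by $\mathcal U_n$ at that time therefore have measure at most $C2^{-(\theta-\delta)n}$. Choose $n_0\ge1$ so that these bounds sum to at most $1/2$ over $n\ge n_0$. Set
$$\mathcal U=\bigcup_{n\ge n_0}\mathcal U_n,\qquad N(t,x)=\inf\{n\ge n_0:(t,x)\in\mathcal U_n\}.$$
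The function $N$ is lower semicontinuous and is infinite off $\mathcal U$.

**Definition D.1.** Let $(A,Z)$ be the coordinates on $C([0,1];\mathbb R^d)\times D([0,1];\mathbb R^d)$, with natural filtration $(\mathcal H_t)$, and put $X=A+Z$. A law $P$ is *admissible* if $A_0=0$, if $Z$ has the law of $\sigma_BB+\sigma_LL$, and if for every $s$ the increments of $Z$ after $s$ are independent of $\mathcal H_s$. Its cost is
$$\mathcal J_0(P)=\mathbb E_P\int_0^1\big(|\dot A_t|^{q_0}+N(t,X_t)\big)\,dt,$$
taken to be infinite unless $A$ is almost surely absolutely continuous.

**Lemma D.1.** Some admissible law has finite cost.

*Proof.* Given $(s,z)\in[0,1)\times\mathbb R$, let
$$t_n=2^{-n}(\lfloor2^ns\rfloor+2),\qquad z_n=\ell_n\lfloor z/\ell_n\rfloor.$$
Then $2^{-n}<t_n-s\le2^{1-n}$, and a segment of level $n$ joins $(t_{n+1},z_{n+1})$ to $(t_n,z_n)$. For $n\ge n_0$ these segments form the graph of a continuous function $\gamma_{s,z}$ on $[s,t_{n_0}]$, with $\gamma_{s,z}(s)=z$. Since $q_0(1-\delta)<1$,
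$$\int|\dot\gamma_{s,z}|^{q_0}dt\le\sum_{n\ge n_0}2^{-n}(2^{n+1}\ell_n)^{q_0}<\infty,$$
uniformly in $(s,z)$.

Let $Z^1$ be the first coordinate of the noise. Put $T_0=0$ and
$$T_{k+1}=T_k+\min\big(2^{-n_0},\ \inf\{h>0:|Z^1_{T_k+h}-Z^1_{T_k}|>h^\theta\}\big).$$
Lévy's maximal inequality and a moment of order $\alpha/2$ give
$$\mathbb P\Big(\sup_{h\le2^{-n}}|Z_h^1|>2^{-(n+1)\theta}\Big)\le C\,2^{-n(1/\kappa-\theta)\alpha/2}.$$
By Borel–Cantelli, the i.i.d. durations $T_{k+1}-T_k$ are almost surely positive. Hence $\mathbb E\,\#\{k:T_k<1\}<\infty$.

On $[T_k,T_{k+1})$ set $\dot A_t=\dot\gamma_{s,z}(t)\,e_1$, with $(s,z)=(T_k,X^1_{T_k})$. If $t$ lies in this interval and in $[t_{n+1},t_n]$, then
$$|X_t^1-\gamma_{s,z}(t)|=|Z_t^1-Z_s^1|\le(t-s)^\theta\le w_n,$$
so $N(t,X_t)\le n$. Each cycle therefore costs at most $C+\sum_nn2^{-n}$. □

**Lemma D.2.** There is an admissible law of finite cost under which $X$ is Markov and $\dot A_t=b(t,X_t)$ for a Borel function $b$.

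*Proof.* Admissibility is preserved under weak limits, because $Z$ has no fixed times of discontinuity. The cost is lower semicontinuous by Fatou's lemma, and its sublevel sets are tight because $q_0>1$. By Lemma D.1, the admissible minimizers of $\mathcal J_0$ have finite cost and form a nonempty compact set $\mathcal C_0$.

Enumerate as $\mathcal J_1,\mathcal J_2,\dots$ the functionals $P\mapsto\mathbb E_Pf(X_t)$, where $t$ is rational and $f$ ranges over a countable measure-determining subset of $C_b$. These are continuous on admissible laws. Let $\mathcal C_k$ be the set of minimizers of $\mathcal J_k$ on $\mathcal C_{k-1}$, and choose $P\in\bigcap_k\mathcal C_k$.

Fix $s$ and $\Gamma\in\mathcal H_s$. Let $Q_x$ be the conditional law under $P$ of the increments of $(A,Z)$ after $s$, given $X_s=x$. Define $P^\Gamma$ by running $P$, except that on $\Gamma$ the increments after $s$ are redrawn from $Q_{X_s}$.

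Admissibility on $[s,1]$ amounts to countably many integral identities. They hold almost surely under $P(\cdot\mid\mathcal H_s)$, and therefore under $Q_{X_s}$. So $P^\Gamma$ is admissible.

By construction, $P^\Gamma+P^{\Gamma^c}=P+P^\Omega$. The laws $P^\Omega$ and $P$ agree on $\mathcal H_s$. They also give the same joint law to $X_s$ and the later increments. Hence
$$\mathcal J_k(P^\Gamma)+\mathcal J_k(P^{\Gamma^c})=2\mathcal J_k(P)\qquad(k\ge0).$$
By induction on $k$, both $P^\Gamma$ and $P^{\Gamma^c}$ lie in every $\mathcal C_k$. Thus $X_t$ has the same law under $P^\Gamma$ and $P$, first for rational $t$ and then for all $t$. For $t>s$ this says
$$\mathbb E_P[1_\Gamma f(X_t)]=\mathbb E_P\big[1_\Gamma\,\mathbb E_P[f(X_t)\mid X_s]\big],$$
which is the Markov property with respect to $(\mathcal H_t)$.

Let $\mathcal A$ be the generator of $Z$, and take an adapted version of $\dot A$. For $f\in C_c^\infty$ and a.e. $t$, Itô's formula and Lebesgue differentiation in $L^1(P)$ give
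$$\dot A_t\cdot\nabla f(X_t)+\mathcal Af(X_t)=\lim_{h\downarrow0}\frac1h\,\mathbb E_P[f(X_{t+h})-f(X_t)\mid\mathcal H_t].$$
The right side is a function of $X_t$. Taking $f$ equal to a coordinate function on larger and larger balls shows that $\dot A_t$ is a function of $X_t$. We may therefore take $b$ to be the conditional expectation of $\dot A_t$ given $(t,X_t)$ under $dt\otimes P$. □

**Proof of Theorem 2.2.** Under the law of Lemma D.2, with the augmented filtration, $X$ is a Markov weak solution with $\mathbb E\int_0^1|b(t,X_t)|^{q_0}dt<\infty$. The cost is finite, so $(t,X_t)\in\mathcal U$ for a.e. $t$. The $(\mathcal G_t)$-predictable process
$$H_t=1_{\mathcal U^c}(1-t,\overleftarrow X_{t-})=1_{\mathcal U^c}(1-t,X_{1-t})$$
thus vanishes for a.e. $t$. If $\bar\mu$ had a compensator $K_t(dy)\,dt$, we would have $\mathbb E\iint H_t\,d\bar\mu=0$.

The forward compensation formula gives instead
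$$\mathbb E\iint H_t\,d\bar\mu=\mathbb E\sum_{t:\,\Delta X_t\ne0}1_{\mathcal U^c}(t,X_t)=\sigma_L^\alpha\,\mathbb E\int_0^1\nu\{y:(t,X_{t-}+y)\notin\mathcal U\}\,dt.$$
This is strictly positive. Indeed, at each time the values of $x_1$ excluded by $\mathcal U$ have measure at least $1/2$, and the first marginal of $\nu$ has a positive density on $\mathbb R\setminus\{0\}$. This contradiction proves the theorem. □
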